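\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}

\title{The optimal rate of Markov perfect mean-field approximation\\
for games among teams with shared randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study general-sum games among large teams with finite state and action spaces and horizon $T$. Subramanian, Kumar and Mahajan showed that a Markov perfect equilibrium (MPE) of the infinite-population game with Lipschitz value functions, if one exists, is an $O(N^{-1/2})$-equilibrium for teams of at least $N$ agents. We determine what holds when nothing is assumed about equilibria. Suppose that the costs and transitions are Lipschitz in the mean field, that $T\ge3$, and that strategies may use a public random signal and one private random signal per team. We construct a Markov profile that is an $O(N^{-1/(2T-3)})$-MPE of the infinite-population game and of every game with at least $N$ agents per team. The guarantee holds in every subgame and against fully centralized deviations. We show that the exponent $1/(2T-3)$ is optimal for such profiles, already with two teams, and that neither kind of signal can be dropped. We also extend the earlier conditional theorem to centralized deviations and to value functions of smoothness $\alpha\in(0,2]$, with error $O(N^{-\alpha/2})$.
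\end{abstract}

\section{Introduction}

In a game among teams, agents cooperate with their teammates and compete with everyone else. When the teams are large and interact through the empirical distribution of their states, it is natural to replace each team by a continuum. The resulting limit game has deterministic dynamics and does not involve the team sizes. One hopes to solve it once and to use the solution for all large populations.

\citet{SKM} justified this procedure under a hypothesis on the solution. If the limit game has a Markov perfect equilibrium (MPE) with Lipschitz value functions, then that equilibrium is an $O(N^{-1/2})$-equilibrium of the finite game, where $N$ is the size of the smallest team.

This hypothesis does not follow from regularity of the model. To see why, suppose that team 2 switches between two options when some coordinate of the mean field crosses $1/2$. At the switching point team 2 is indifferent, so its own value is continuous there. But team 1 need not be indifferent, and then its value jumps. Near the jump, a small fluctuation of the empirical distribution has an effect of order one. The question is thus whether mean-field approximation is valid for general-sum games among teams under assumptions on the model alone, and at what rate.

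We answer this question for Markov perfect equilibria. Our contributions are the following.
\begin{itemize}
\item We strengthen the conditional theorem. An MPE of the limit game whose values have smoothness $\alpha\in(0,2]$ is an $O(N^{-\alpha/2})$-MPE of the finite game, even if a deviating team sees all states and controls each agent separately (Theorem~\ref{thm:transfer}).
\item Our main result removes the hypothesis on the equilibrium. Assume Lipschitz costs and transitions and a horizon $T\ge3$, and allow a public signal and team signals. Then there is always one Markov profile that is an $O(N^{-1/(2T-3)})$-MPE of the limit game and of all games with at least $N$ agents per team (Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}).
\item This rate is slower than $N^{-1/2}$, and necessarily so. For each $T\ge3$ we give a Lipschitz two-team model in which every Markov profile has error $\Omega(N^{-1/(2T-3)})$ in the limit game or in the game with $N$ agents per team (Theorem~\ref{thm:lower}).
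\item If either kind of signal is withheld, there are Lipschitz models in which the larger of these two errors does not tend to zero (Theorem~\ref{thm:signals}).
\end{itemize}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:upper} contains the approximation results, Section~\ref{sec:lower} contains the converse results, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Literature overview}\label{sec:lit}

The model, its formulation through prescriptions, and the limit game are taken from \citet{SKM}. Their Theorem~4 is the result that we improve. In it, all agents of a deviating team use the same control law.

\citet{SSL} obtain an $O(N^{-1/2})$ approximation for discounted general-sum games. They assume that the policies are Lipschitz in the mean field and that the discount factor is small relative to the Lipschitz constants. This is again a condition on the equilibrium.

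\citet{GAT} treat two-team zero-sum games. There the max-min value is Lipschitz, and they obtain the rate $N^{-1/2}$ against non-identical strategies. We borrow their idea of imitating the behavior of a finite team by a single prescription. They also observed that the limit game may fail to have a value when prescriptions are not randomized. Our lower bound shows that the rate $N^{-1/2}$ does not extend to general-sum Markov perfect equilibria.

\citet{SSY} prove existence and qualitative approximation results for Nash equilibria of exchangeable games among teams, and study the role of randomness shared within a team. \citet{LL} consider limit games with global and team-level common noise and prove an existence theorem, but no finite-population result. \citet{SAY} construct approximate Markov equilibria of general-sum stochastic games by quantization. They require setwise continuous transitions, a property that the deterministic limit game generally lacks.

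Public randomization is a classical way to convexify equilibrium payoffs \citep{NR,HRR}. Approximating a convex-valued correspondence through a partition of unity goes back to \citet{Cellina}. Our construction combines these two ideas. It also uses the known fact that smooth functions of the mean field have bias $O(1/N)$; see \citet{Gast}.

For mean-field games of individual players, \citet{YGH} show that expanding dynamics can force the population to be exponentially large in the horizon. In our lower bound the amplification comes from best responses, and the horizon enters the exponent of $1/\eps$. One step of that proof uses a concave barrier in the spirit of \citet{IL}.

\section{Model and problem formulation}\label{sec:model}

\subsection{Model of the game}

\subsubsection{State and action spaces}
There are $K$ teams and times $t=1,\dots,T$. Team $k$ has $N^{(k)}$ agents, a finite state space $\cS^{(k)}$ and a finite action space $\cA^{(k)}$. The mean field $Z_t=(Z_t^{(k)})_k$ lists the empirical state distributions of the teams. It lies in $\cZ=\prod_k\Delta(\cS^{(k)})\subset\mathbb R^d$, where $d=\sum_k|\cS^{(k)}|$. We write $\|\cdot\|$ for the $\ell_1$ norm, and set
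\[
N=\min_k N^{(k)},\qquad
\sigma=\sum_k\sqrt{|\cS^{(k)}|/N^{(k)}}\le\sqrt{Kd/N}.
\]

\subsubsection{Dynamics and costs}
An agent of team $k$ who is in state $s$ and takes action $a$ at time $t$ pays $c_t^{(k)}(s,a,Z_t)\in[0,1]$. Its next state has law $P_t^{(k)}(\cdot\mid s,a,Z_t)$, conditionally independently of all other agents. Costs and transitions are Borel functions defined on all of $\cZ$. The cost $C_t^{(k)}$ of a team is the average cost of its agents, and team $k$ minimizes $\E\sum_tC_t^{(k)}$.

\subsubsection{Information structure and strategies}
At time $t$ an agent sees its own state, the mean field $Z_t$, a \emph{public signal} $U_t$, and the \emph{team signal} $R_t^{(k)}$ of its own team. The signals are uniform on $[0,1]$ and independent of each other and of the past. They do not enter the costs or the transitions.

A \emph{prescription} for team $k$ is a map $\gamma^{(k)}\colon\cS^{(k)}\to\Delta(\cA^{(k)})$. A \emph{Markov profile} $\psi$ consists of Borel maps $\psi_t^{(k)}$ on $\cZ\times[0,1]^2$ that select the prescriptions
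\[
\Gamma_t^{(k)}=\psi_t^{(k)}(Z_t,U_t,R_t^{(k)}).
\]
Each agent of team $k$ in state $s$ then draws its action independently from $\Gamma_t^{(k)}(\cdot\mid s)$.

\subsubsection{The limit game}
In the limit game the state is $z\in\cZ$, the signals are as above, and the teams choose prescriptions $\gamma=(\gamma^{(k)})_k$. Team $k$ pays $\ell_t^{(k)}(z,\gamma^{(k)})$ and the next state is $q_t(z,\gamma)=(q_t^{(k)}(z,\gamma^{(k)}))_k$, where
\begin{align*}
\ell_t^{(k)}(z,\gamma^{(k)})&=\sum_{s,a}z^{(k)}(s)\,\gamma^{(k)}(a\mid s)\,c_t^{(k)}(s,a,z),\\
q_t^{(k)}(z,\gamma^{(k)})&=\sum_{s,a}z^{(k)}(s)\,\gamma^{(k)}(a\mid s)\,P_t^{(k)}(\cdot\mid s,a,z).
\end{align*}
The \emph{value function} $V_t^{(k)}(z)$ of a Markov profile is the expected cost of team $k$ in the limit game from time $t$ onward, starting at $z$ before $U_t$ is drawn.

\subsubsection{Equilibrium}
A \emph{deviation} may use the whole past, the current states of all agents, the current public signal and private randomness. It does not see the current team signals or actions of the other teams. In a finite game it assigns an action to each agent of the deviating team. In the limit game it selects a prescription.

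\begin{definition}\label{def:mpe}
A Markov profile is an \emph{$\eps$-MPE} of a finite game, or of the limit game, if the following holds. Starting from any time $t$, any state of that game and any value of $U_t$, no team can lower its expected remaining cost by more than $\eps$ through a deviation. An MPE is a $0$-MPE.
\end{definition}

\begin{problem}\label{prob}
Given $N_0$, find a Markov profile that is an $\eps$-MPE of the limit game and of every finite game with $N\ge N_0$, with $\eps$ as small as possible.
\end{problem}

\subsection{Salient features of the model}

\subsubsection{Signals}
The Markov strategies of \citet{SKM} are those that ignore both signals. Theorems~\ref{thm:transfer} and~\ref{thm:lower} cover such strategies as a special case. Theorem~\ref{thm:main} uses both signals.

\subsubsection{Deviations}
Our deviations include the identical, independently randomized deviations of \citet{SKM}. Averaging over the initial state shows that an $\eps$-MPE is an $\eps$-Team-Nash equilibrium for every initial distribution.

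\subsubsection{Time dependence}
Transitions depend on $t$ only for convenience. Adding a clock to each agent's state makes the transitions in our examples time-homogeneous. The proofs then apply to the mean fields in which all clocks show the true time.

\section{Mean-field approximation}\label{sec:upper}

\subsection{Road map of the approach}

We first bound the finite-population error in terms of the smoothness of any functions that approximately solve the dynamic program of the limit game. We then build smooth approximate solutions. The public signal rounds the mean field to a random nearby grid point, and the teams play a mixed equilibrium of a finite game attached to that point. Equilibria at neighboring points may be unrelated, but the average over the rounding is smooth.

With mesh $h_{t+1}$, the continuation values have slope $O(1/h_{t+1})$. Rounding at time $t$ therefore costs $O(h_t/h_{t+1})$, which leads to the choice $h_t=\delta^{T-t}$. The sampling noise is centered, so it costs $O(1/(Nh_2^2))$ at the first step. Balancing this against $\delta$ gives the exponent $2T-3$.

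\subsection{Equilibria with regular value functions}

Let $\alpha\in(0,2]$. We call $W\colon\cZ\to\mathbb R$ \emph{$(\alpha,H)$-regular} if for each $z\in\cZ$ there is a vector $g_z\in\mathbb R^d$ such that
\[
|W(z')-W(z)-\langle g_z,z'-z\rangle|\le H\|z'-z\|^\alpha\qquad\text{for all }z'\in\cZ.
\]
Lipschitz functions are regular with $\alpha=1$, and functions with a Lipschitz gradient are regular with $\alpha=2$.

\begin{lemma}\label{lem:verify}
Let $\psi$ be a Markov profile and let $v_t^{(k)}(z,u)$ be bounded Borel functions. Put $W_t^{(k)}(z)=\int_0^1v_t^{(k)}(z,u)\,du$, $W_{T+1}^{(k)}=0$, and
\begin{equation}\label{eq:Q}
Q_t^{(k)}(z,\gamma)=\ell_t^{(k)}(z,\gamma^{(k)})+W_{t+1}^{(k)}(q_t(z,\gamma)).
\end{equation}
Suppose that for all $k,t,z,u$ and $\gamma^{(k)}$, the random prescriptions $\Gamma$ that $\psi_t$ selects at $(z,u)$ satisfy
\begin{equation}\label{eq:bellman}
\E\, Q_t^{(k)}(z,\Gamma)-e_t\;\le\; v_t^{(k)}(z,u)\;\le\;\E\, Q_t^{(k)}(z,\gamma^{(k)},\Gamma^{(-k)})+e_t ,
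\end{equation}
where $e_t\ge0$. Then $\psi$ is a $2\sum_te_t$-MPE of the limit game. If moreover $W_t^{(k)}$ is $(\alpha_t,H_t)$-regular for all $k$ and $2\le t\le T$, then $\psi$ is an $\eps$-MPE of the finite game with
\[
\eps=2\sum_{t=1}^Te_t+2\sum_{t=2}^TH_t\sigma^{\alpha_t}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:verify}.
\end{proof}

\begin{theorem}\label{thm:transfer}
Let $\psi$ be an MPE of the limit game whose value functions $V_t^{(k)}$, $2\le t\le T$, are $(\alpha,H_t)$-regular. Then $\psi$ is an $\eps$-MPE of every finite game, with
\[
\eps=2\sigma^\alpha\sum_{t=2}^TH_t=O(N^{-\alpha/2}).
\]
\end{theorem}
\begin{proof}
Let $v_t^{(k)}(z,u)$ be the remaining cost under $\psi$ in the limit game, given $U_t=u$. The left inequality in \eqref{eq:bellman} is then an equality with $e_t=0$. The right one says that deviating at time $t$ alone does not help. Apply Lemma~\ref{lem:verify}.
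\end{proof}

For $\alpha=1$ this is Theorem~4 of \citet{SKM}, with a larger class of deviations. Their Wasserstein metric is equivalent to $\|\cdot\|$ because the state spaces are finite.

\subsection{Approximation without assumptions on the equilibrium}

\begin{assumption}\label{ass:lip}
There is $L$ such that, for all $k,t,s,a$ and $z,z'\in\cZ$,
\begin{align*}
|c_t^{(k)}(s,a,z)-c_t^{(k)}(s,a,z')|&\le L\|z-z'\|,\\
\|P_t^{(k)}(\cdot\mid s,a,z)-P_t^{(k)}(\cdot\mid s,a,z')\|&\le L\|z-z'\|.
\end{align*}
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:lip} holds and $T\ge3$. There is a constant $C$, bounded by a polynomial in $T,K,d,L$, with the following property. For every $\delta\in(0,1]$ there is a Markov profile $\psi^\delta$, using both signals and not depending on the team sizes, such that
\begin{enumerate}
\item $\psi^\delta$ is a $C\delta$-MPE of the limit game;
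\item $\psi^\delta$ is an $\eps$-MPE of every finite game, with
$\displaystyle \eps=C\Bigl(\delta+\frac1{N\delta^{2T-4}}\Bigr)$.
\end{enumerate}
For $T=2$ the same holds with $\eps=C(\delta+N^{-1/2})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Taking $\delta=N_0^{-1/(2T-3)}$ gives the following.

\begin{corollary}\label{cor:rate}
Under Assumption~\ref{ass:lip} and for $T\ge3$, Problem~\ref{prob} has a solution with $\eps=2CN_0^{-1/(2T-3)}$.
\end{corollary}

\begin{remark}
The profile $\psi^\delta$ is obtained by solving finitely many finite games in strategic form, none of which involves the team sizes. The grids are large, and we make no claim of computational efficiency.
\end{remark}

\section{Limits of mean-field approximation}\label{sec:lower}

\subsection{Optimality of the rate}

Theorem~\ref{thm:main} trades accuracy in the limit game against accuracy in the finite game. The next result shows that this trade-off cannot be improved.

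\begin{theorem}\label{thm:lower}
For each $T\ge3$ there are a two-team model satisfying Assumption~\ref{ass:lip} and constants $c,N_1>0$ with the following property. Let $N\ge N_1$ and $0\le\beps\le\eps$. If a Markov profile is an $\beps$-MPE of the limit game and an $\eps$-MPE of the game with $N$ agents per team, then
\begin{equation}\label{eq:lower}
\eps\ge c\,\min\Bigl\{1,\frac1{N\beps^{\,2T-4}}\Bigr\},
\end{equation}
where the minimum is $1$ if $\beps=0$. This remains true if the only deviations allowed are changes of a team's prescription at a single time.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

With $\beps=\eps$, inequality \eqref{eq:lower} gives $\eps=\Omega(N^{-1/(2T-3)})$. Hence the exponent in Corollary~\ref{cor:rate} is optimal. Equivalently, for fixed $T\ge3$, the team size needed for accuracy $\eps$ in Problem~\ref{prob} is of order $\eps^{-(2T-3)}$ in the worst case.

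\begin{remark}
With $\beps=0$, the theorem says that every exact MPE of this limit game has error at least $c$ in the game with $N$ agents per team, for all large $N$. For $T=3$ such an MPE exists, even without signals. Indeed, in the model of Appendix~\ref{app:lower} only team 1 has an effective choice at time 1, only team 2 at time 2, and nobody at time 3. Let team 2 break ties in favor of team 1. Then $V_2^{(1)}$ is lower semicontinuous, so team 1 has a best response at time 1. Both choices can be made Borel, since each minimizes a lower semicontinuous function over compact sets with a closed graph. Thus the regularity hypothesis of Theorem~\ref{thm:transfer} cannot be replaced by Assumption~\ref{ass:lip}.
\end{remark}

\subsection{Necessity of the signals}

\begin{theorem}\label{thm:signals}
There are two-team models satisfying Assumption~\ref{ass:lip} with the following properties.
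\begin{enumerate}
\item In the first, $T=2$, and no Markov profile that ignores the team signals is an $\eps$-MPE of the limit game for $\eps<1/4$.
\item In the second, $T=4$, and there is $\eps_0>0$ such that, for all large $N$, no Markov profile that ignores the public signal is an $\eps_0$-MPE of both the limit game and the game with $N$ agents per team.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:signals}. Part 1 is a simple instance of the phenomenon observed by \citet{GAT}.
\end{proof}

\section{Conclusion}\label{sec:conc}

With a public signal and team signals, every finite-horizon Lipschitz game among teams has a Markov perfect mean-field approximation. For $T\ge3$ the optimal worst-case rate is $N^{-1/(2T-3)}$. Faster rates, such as $N^{-1/2}$, require additional structure. The lower bounds concern Markov profiles that are approximate equilibria in every subgame of both the limit game and a finite game. They do not apply to profiles designed for one population size only, to history-dependent strategies, or to equilibria for a single initial distribution.

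\appendix

\section{Proof of Lemma~\ref{lem:verify}}\label{app:verify}

Consider a finite game in which team $k$ deviates and the other teams follow $\psi$. Let $\widehat\Gamma_t^{(k)}(a\mid s)$ be the fraction of those agents of team $k$ in state $s$ who take action $a$ at time $t$. For unoccupied states, use any fixed distribution. Write $\widehat\Gamma_t=(\widehat\Gamma_t^{(k)},\Gamma_t^{(-k)})$.

Let $\mathcal F_t$ be generated by the past, the states at time $t$, and $U_t$. Let $\mathcal G_t$ be generated in addition by the actions of team $k$ and the team signals of the other teams at time $t$. Given $\mathcal G_t$, the next states of all agents are independent, and
\[
\E[C_t^{(k)}\mid\mathcal G_t]=\ell_t^{(k)}(Z_t,\widehat\Gamma_t^{(k)}),\qquad
\E[Z_{t+1}\mid\mathcal G_t]=q_t(Z_t,\widehat\Gamma_t).
\]
Let $D=Z_{t+1}-q_t(Z_t,\widehat\Gamma_t)$. By independence, $\E[\|D^{(l)}\|_2^2\mid\mathcal G_t]\le1/N^{(l)}$ for each team $l$. The Cauchy--Schwarz and Minkowski inequalities give $\E[\|D\|^2\mid\mathcal G_t]\le\sigma^2$. Since $D$ is conditionally centered, the linear term in the definition of regularity has mean zero. By Jensen's inequality,
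\begin{equation}\label{eq:noise}
\bigl|\E[W_{t+1}^{(k)}(Z_{t+1})\mid\mathcal G_t]-W_{t+1}^{(k)}(q_t(Z_t,\widehat\Gamma_t))\bigr|\le\rho_t,
\end{equation}
where $\rho_t=H_{t+1}\sigma^{\alpha_{t+1}}$ for $t<T$ and $\rho_T=0$.

Given $\mathcal F_t$, the prescription $\widehat\Gamma_t^{(k)}$ is independent of $\Gamma_t^{(-k)}$. Also, $U_{t+1}$ is independent of $\mathcal G_t$ and $Z_{t+1}$ jointly. So \eqref{eq:noise} and the right inequality in \eqref{eq:bellman} give, with $v_{T+1}^{(k)}=0$,
\[
\E\bigl[C_t^{(k)}+v_{t+1}^{(k)}(Z_{t+1},U_{t+1})\mid\mathcal F_t\bigr]\ge v_t^{(k)}(Z_t,U_t)-e_t-\rho_t .
\]
Summing over time, any deviation started at time $\tau$ from mean field $z$ and signal $u$ costs at least $v_\tau^{(k)}(z,u)-\sum_t(e_t+\rho_t)$.

If team $k$ follows $\psi$, let $\mathcal G_t$ be generated by $\mathcal F_t$ and all team signals at time $t$. Then \eqref{eq:noise} holds with $\Gamma_t$ in place of $\widehat\Gamma_t$. The left inequality in \eqref{eq:bellman} shows in the same way that the cost is at most $v_\tau^{(k)}(z,u)+\sum_t(e_t+\rho_t)$. Subtracting the two bounds proves the claim for the finite game. In the limit game the same argument applies with $D=0$ and $\rho_t=0$. \qed

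\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Random rounding.}
Let $\beta(x)=\cos^2(\pi x/2)$ for $|x|\le1$ and $\beta(x)=0$ otherwise. This function is continuously differentiable, $|\beta'|\le\pi/2$, and $\beta'$ is $\pi^2/2$-Lipschitz. Moreover $\sum_{j\in\mathbb Z}\beta(x-j)=1$, and between two consecutive integers only two terms are nonzero. For $h>0$ and $j\in\mathbb Z^d$, put
\[
w_j^h(z)=\prod_{i=1}^d\beta(z_i/h-j_i).
\]
These weights are nonnegative and sum to one.

Let $W=\sum_jv_jw_j^h$ with all $v_j\in[0,T]$. Differentiating term by term gives $|\partial_iW|\le\pi T/h$, and shows that each $\partial_iW$ is $\pi^2T/h^2$-Lipschitz in each coordinate. Therefore
\begin{equation}\label{eq:smooth}
W\text{ is }\frac{\pi T}{h}\text{-Lipschitz and }\Bigl(2,\frac{\pi^2T}{2h^2}\Bigr)\text{-regular}.
\end{equation}

Call $j$ \emph{active} if $w_j^h$ does not vanish identically on $\cZ$. There are finitely many active indices. For each of them fix $y_j^h\in\cZ$ with $w_j^h(y_j^h)>0$. Then $\|z-y_j^h\|\le2dh$ whenever $w_j^h(z)>0$. By splitting $[0,1]$ into consecutive intervals, choose a Borel map $J^h(z,u)$ that takes only values $j$ with $w_j^h(z)>0$ and satisfies $\PR(J^h(z,U_t)=j)=w_j^h(z)$.

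\paragraph{The profile.}
At time $T$, each agent takes the first action that minimizes $c_T^{(k)}(s,\cdot,z)$. Set
\[
v_T^{(k)}(z,u)=W_T^{(k)}(z)=\sum_sz^{(k)}(s)\min_ac_T^{(k)}(s,a,z).
\]
This function is $(1+L)$-Lipschitz with values in $[0,1]$, and \eqref{eq:bellman} holds with $e_T=0$.

For $t=T-1,\dots,1$, let $h_t=\delta^{T-t}$. Suppose that the functions $W_{t+1}^{(k)}$ are defined and take values in $[0,T-t]$, and define $Q_t^{(k)}$ by \eqref{eq:Q}. For each team, choose a finite $h_t$-net of its prescriptions in the metric $\max_s\|\gamma(\cdot\mid s)-\gamma'(\cdot\mid s)\|$.

For each active $j$, consider the finite game in which every team picks a prescription from its net and team $k$ pays $Q_t^{(k)}(y_j^{h_t},\gamma)$. By Nash's theorem it has a mixed equilibrium $(\mu_{t,j}^{(k)})_k$. Denote its expected costs by $v_{t,j}^{(k)}\in[0,T-t+1]$. Put $v_{t,j}^{(k)}=0$ for inactive $j$.

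Under $\psi^\delta$, all teams compute $j=J^{h_t}(Z_t,U_t)$, and team $k$ uses its team signal to draw a prescription from $\mu_{t,j}^{(k)}$. Set
\[
v_t^{(k)}(z,u)=v^{(k)}_{t,J^{h_t}(z,u)},\qquad\text{so that}\qquad
W_t^{(k)}=\sum_jv_{t,j}^{(k)}w_j^{h_t}.
\]

\paragraph{The error.}
Put $\kappa_T=1+L$ and $\kappa_t=\pi T/h_t$ for $t<T$. Then $W_t^{(k)}$ is $\kappa_t$-Lipschitz. By Assumption~\ref{ass:lip}, both $\ell_t^{(k)}$ and $q_t$ are $(1+KL)$-Lipschitz in $z$. Both are $1$-Lipschitz in $\gamma^{(k)}$.

Hence replacing $z$ by its rounded point changes $Q_t^{(k)}$ by at most $2dh_t(1+KL)(1+\kappa_{t+1})$. Replacing $\gamma^{(k)}$ by the nearest point of the net changes it by at most $h_t(1+\kappa_{t+1})$. For all $t<T$ we have $h_t(1+\kappa_{t+1})\le(2+L+\pi T)\delta$. The equilibrium property of $\mu_{t,j}$ therefore gives \eqref{eq:bellman} with
\[
e_t=C_0\delta,\qquad C_0=(2d+1)(1+KL)(2+L+\pi T).
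\]
By Lemma~\ref{lem:verify} and \eqref{eq:smooth}, the profile is a $2TC_0\delta$-MPE of the limit game. Its error in a finite game is at most
\[
2TC_0\delta+2(1+L)\sigma+\pi^2T\sigma^2\sum_{t=2}^{T-1}\delta^{-2(T-t)}.
\]
For $T=2$ the sum is empty. For $T\ge3$ it is at most $T\delta^{-(2T-4)}$, and $\sigma\le\delta+\sigma^2/\delta\le\delta+\sigma^2\delta^{-(2T-4)}$. Since $\sigma^2\le Kd/N$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In the model below, two teams take turns deciding whether to stop the game. Lemma~\ref{lem:steep} shows that in the limit game each step of backward induction makes the cost of continuing steeper by a factor of order $1/\beps$. Lemmas~\ref{lem:test} and~\ref{lem:flat} show that this cost cannot be too steep if the profile also works in the finite game.

\subsection{The model}

Let $k(t)=1$ for odd $t$ and $k(t)=2$ for even $t$. We call team $k(t)$ the \emph{mover} at time $t$. Put
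\[
A=6(T+1),\qquad\Lambda=16T^2,\qquad\phi(p)=\min\{1,(3p-1)^+\}.
\]
Thus $\phi=0$ on $[0,1/3]$ and $\phi=1$ on $[2/3,1]$.

The actions are $0$ (stop) and $1$ (continue). An agent's state consists of a bit and a label in $\{1,\dots,T-1\}\cup\{+,\circ,?,\dagger\}$. We use the following functions of the mean field:
\begin{itemize}
\item $x$ is the fraction of team 2 with label $+$;
\item $\lambda$ is the fraction of team 2 whose label is not $\dagger$;
\item $\theta_t$ is $\Lambda$ times the fraction of team $k(t+1)$ with label $t$, for $t<T$, and $\theta_T=0$;
\item $p_t$ is the fraction of team $k(t-1)$ with bit $1$, for $t\ge2$, and $p_1=1$.
\end{itemize}

At time $t$, each agent of the mover sets its bit equal to its action, and each agent of the other team sets its bit to $0$. Every agent's label becomes $\dagger$ with probability $1-\phi(p_t)$. Otherwise the label $t$ becomes $\circ$, the label $?$ becomes $+$ or $\circ$ with equal probability, and any other label is kept. The costs at time $t$ of an agent with action $a$ are
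\begin{align*}
\text{mover:}\quad&\lambda\bigl[\phi(p_t)\,\theta_t\,\mathbf 1\{a=0\}+T(1-\phi(p_t))\bigr],\\
\text{other team:}\quad&\lambda\bigl[A\,p_t(1-p_t)+\mathbf 1\{t=T\}\,\phi(p_t)\phi(x)\bigr].
\end{align*}
Only the actions of the mover have any effect. The costs are nonnegative, and costs and transitions are Lipschitz.

Let $B\ge T$ be a constant that bounds the total cost of either team. Dividing the costs by $B$ puts them in $[0,1]$ and changes only the constant in \eqref{eq:lower}, so we work with the unscaled costs. All constants in this appendix depend only on $T$.

\subsection{The decision of the mover}

Let $x\in[0,15/16]$ and $\theta_t,\dots,\theta_{T-1}\in[0,T]$. A mean field at time $t$ is \emph{open} with these parameters if:
\begin{itemize}
\item a fraction $x$ of team 2 has label $+$, a fraction $\theta_\tau/\Lambda$ of team $k(\tau+1)$ has label $\tau$ for each $t\le\tau<T$, and all other agents have label $\circ$;
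\item all bits of the mover are $0$, and $p_t\ge2/3$.
\end{itemize}
The numerical labels have total mass at most $1/16$, so such mean fields exist.

Fix a Markov profile $\psi$. Consider the limit game at an open mean field at time $t<T$. For a prescription $\gamma$ of the mover, let $p(\gamma)$ be the expected fraction of its agents who take action~$1$. The next mean field has $\lambda=1$ and $p_{t+1}=p(\gamma)$, and it is open if $p(\gamma)\ge2/3$.

The label $t$ and any nonzero bits belong to the other team, and the transition erases them. Hence $p(\gamma)$ and the next mean field depend only on $\gamma$ and $(x,\theta_{t+1},\dots,\theta_{T-1})$. Since $\psi$ is Markov, the same holds for the mover's expected cost $G(\gamma)$ under $\psi$ from time $t+1$ onward. \emph{In particular, $G$ does not depend on $\theta_t$ or on the current bits of the other team.}

The mover's remaining cost is
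\begin{equation}\label{eq:mover}
\theta_t(1-p(\gamma))+G(\gamma).
\end{equation}
It pays $Ap_{t+1}(1-p_{t+1})$ at time $t+1$. If all its agents stop, it pays nothing at time $t+1$, and $\lambda=0$ afterward. So
\begin{equation}\label{eq:G}
\tfrac A2\,p(\gamma)(1-p(\gamma))\le G(\gamma)\le B,\qquad G(\gamma)=0\ \text{ if }p(\gamma)=0 .
\end{equation}
The factor $1/2$ leaves room for the finite game below. Define
\begin{equation}\label{eq:M}
M=\inf\{G(\gamma)/p(\gamma):\ p(\gamma)\ge2/3\}.
\end{equation}
We write $M_t(x)$ for this number, leaving $\theta_{t+1},\dots,\theta_{T-1}$ implicit.

If $\psi$ is an $e$-MPE, the random prescription it selects has expected cost within $e$ of the infimum of \eqref{eq:mover}, the expectation being over both signals. This appendix uses the equilibrium property only in this form, which proves the last sentence of the theorem.

\begin{lemma}\label{lem:decide}
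Suppose that $G$ satisfies \eqref{eq:G}, that $M$ is given by \eqref{eq:M}, and that $\theta_t\in[0,T]$. Let $\Gamma$ be a random prescription whose expected cost \eqref{eq:mover} is within $e$ of the infimum. Then that expected cost is at most $\theta_t+e$, and for $g\in(0,1]$:
\begin{enumerate}
\item[(a)] if $\theta_t\le M-g$, then $\PR(p(\Gamma)>1/3)\le3e/g$;
\item[(b)] if $\theta_t\ge M+g$, then $\PR(p(\Gamma)<2/3)\le3e/g$.
\end{enumerate}
\end{lemma}
\begin{proof}
The choice $p=0$ costs $\theta_t$, which gives the first claim. If $p<2/3$, then $G\ge(A/6)p\ge(\theta_t+1)p$, so the cost is at least $\theta_t+p$.

In case (a), every prescription therefore costs at least $\theta_t+gp$. Thus $\E\,p(\Gamma)\le e/g$, and Markov's inequality applies. In case (b), the infimum is at most $\theta_t-2g/3$. Every prescription with $p<2/3$ exceeds it by at least $2g/3$, which gives the claim.
\end{proof}

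\subsection{Backward induction creates steep functions}

Let $\Theta=[0,T]\cap(\Lambda/N)\mathbb Z$. These are the values of $\theta_t$ in $[0,T]$ that can occur with $N$ agents per team. Put $C_1=12B+\Lambda$.

\begin{lemma}\label{lem:steep}
Let $\psi$ be an $\beps$-MPE of the limit game, where $1/N\le\beps\le1/(2C_1)$. Then there are $\theta_2,\dots,\theta_{T-1}\in\Theta$ and integers $j_0,j_1\in[N/4,3N/4]$ such that
\[
M_1(j_0/N)\ge T-1,\qquad M_1(j_1/N)\le T-2,\qquad|j_0-j_1|\le N(2C_1\beps)^{T-2}+2 .
\]
\end{lemma}
\begin{proof}
Put $b_t=T-1-t$, $g=6B\beps\le1$ and $m=\lfloor1/(C_1\beps)\rfloor\ge2$. Then
\[
2g+\Lambda/N\le1/m\le2C_1\beps .
\]
For $t=T-1,\dots,1$ we construct values $\theta_\tau\in\Theta\cap[b_\tau,b_\tau+1]$ for $t<\tau<T$, and integers $j_0,j_1\in[N/4,3N/4]$, such that
\begin{equation}\label{eq:gap}
M_t(j_0/N)\ge b_t+1,\qquad M_t(j_1/N)\le b_t .
\end{equation}
Denote the distance $|j_0-j_1|$ at stage $t$ by $w_t$.

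At $t=T-1$ we have $G=Ap(1-p)+\phi(p)\phi(x)$, so $M_{T-1}(x)=\phi(x)$. Since $N\ge2C_1\ge12$, we may take $j_0/N\in[2/3,3/4]$ and $j_1/N\in[1/4,1/3]$. Then $w_{T-1}\le N$.

Suppose that \eqref{eq:gap} holds at $t+1$. Go from $j_0$ to $j_1$ monotonically in $m$ integer steps, each of length at most $w_{t+1}/m+1$. Along this path, the function $M_{t+1}$ truncated to $[b_{t+1},b_{t+1}+1]$ decreases by $1$ in total. So it decreases by at least $1/m\ge2g+\Lambda/N$ in some step, say from $i_0$ to $i_1$. We can therefore choose $\theta_{t+1}\in\Theta\cap[b_{t+1},b_{t+1}+1]$ with
\[
M_{t+1}(i_1/N)+g\le\theta_{t+1}\le M_{t+1}(i_0/N)-g .
\]
This choice does not alter $M_{t+1}$. Lemma~\ref{lem:decide} now applies, with $3\beps/g=1/(2B)$, at every open mean field at time $t+1$ with these parameters. We check \eqref{eq:gap} at time $t$ for the pair $(i_0,i_1)$.

Let $x=i_0/N$, and let the mover at time $t$ use any $\gamma$ with $p(\gamma)\ge2/3$. The next mean field is open. By Lemma~\ref{lem:decide}(a), $p_{t+2}\le1/3$ with probability at least $1-1/(2B)$. In that case team $k(t)=k(t+2)$ pays $T$ at time $t+2$. Hence
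\[
M_t(i_0/N)\ge T\Bigl(1-\frac1{2B}\Bigr)\ge T-\frac12\ge b_t+1 .
\]

Let $x=i_1/N$, and let all agents of team $k(t)$ continue at time $t$. This team pays nothing at time $t+1$. By Lemma~\ref{lem:decide}(b), the mean field at time $t+2$ is open with probability at least $1-1/(2B)$. If it is open and $t+2<T$, the remaining cost of team $k(t)$ is at most $\theta_{t+2}+\beps\le b_t-1+\beps$. If it is open and $t+2=T$, that cost is $0=b_t-1$. If it is not open, the cost is at most $B$. Hence
\[
M_t(i_1/N)\le b_t-1+\beps+\tfrac12\le b_t .
\]

This completes the induction, with $w_t\le w_{t+1}/m+1$. Since $m\ge2$, we get $w_1\le Nm^{-(T-2)}+2$.
\end{proof}

\subsection{The finite game rules out steep functions}

For even $n\ge0$, let $\xi_n$ be a $\mathrm{Binomial}(n,1/2)$ variable minus $n/2$. Fix any $\theta_2,\dots,\theta_{T-1}\in\Theta$. For integers $0\le j\le15N/16$ put
\[
F(j)=\min\{M_1(j/N),T\}\in[0,T].
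\]

\begin{lemma}\label{lem:test}
Let $\psi$ be an $\eps$-MPE of the limit game and of the game with $N\ge32$ agents per team, where $1/N\le\eps\le1/7$. Put $\eta=2(14+\Lambda)\eps$. Then, for all integers $j,j'\in[N/8,7N/8]$ and all even $n\le N/8$,
\begin{align}
\E F(j+\xi_n)&\le F(j)+\eta,\label{eq:super}\\
|F(j)-F(j')|&\le\eta+6B|j-j'|/\sqrt N.\label{eq:tv}
\end{align}
\end{lemma}
\begin{proof}
Let $n$ be even, let $n/2\le j\le15N/16-n/2$, and let $\theta_1\in\Theta$. Consider the following mean field at time $1$. All bits are $0$, and the numerical labels encode $\theta_1,\dots,\theta_{T-1}$ as in an open mean field. In team 2, exactly $j-n/2$ agents have label $+$ and $n$ agents have label $?$. All remaining labels are $\circ$. This is a state of both games, so \emph{the prescription of team 1 has the same law in both games}.

In the limit game, each prescription leads to the same next state as it does from an open mean field with $x=j/N$. So team 1 faces the problem \eqref{eq:mover} with $M=M_1(j/N)$.

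In the finite game it faces \eqref{eq:mover} with another continuation cost $G_{j,n}$, which again does not depend on $\theta_1$. The realized fraction $p_2$ has mean $p=p(\gamma)$ and variance at most $p(1-p)/N$. Therefore $\E[p_2(1-p_2)]\ge p(1-p)/2$, and $G_{j,n}$ satisfies \eqref{eq:G}. Let $F_n(j)$ be the minimum of $T$ and the number \eqref{eq:M} formed from $G_{j,n}$. We claim that
\begin{equation}\label{eq:agree}
|F_n(j)-F(j)|\le\eta/2 .
\end{equation}
Otherwise the two numbers differ by more than $14\eps+\Lambda/N$. Then some $\theta_1\in\Theta$ lies between them, at distance at least $g=7\eps$ from each. The smaller number is below $T$, so truncation has not changed it. Thus part (a) of Lemma~\ref{lem:decide} applies in one game and part (b) in the other. We obtain $\PR(p(\Gamma)>1/3)\le3/7$ and $\PR(p(\Gamma)<2/3)\le3/7$, which is impossible. This proves \eqref{eq:agree}.

In the finite game, $j+\xi_n$ agents have label $+$ at time $2$. This number determines the mean field of team 2, and it is independent of the mean field of team 1. Hence
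\begin{equation}\label{eq:conv}
G_{j,n}(\gamma)=\E\,G_{j+\xi_n,0}(\gamma).
\end{equation}
Also, $p(\gamma)$ does not depend on $j$ or $n$. An infimum of averages is at least the average of the infima, and $\min\{\cdot,T\}$ is concave and nondecreasing. So $F_n(j)\ge\E F_0(j+\xi_n)$. Applying \eqref{eq:agree} to both sides gives \eqref{eq:super}.

Finally, let $n$ be the largest even integer not exceeding $N/8$, so that $n\ge N/16$. By unimodality, the total variation distance between $\xi_n$ and $\xi_n+1$ equals $\PR(\xi_n=0)$, which is at most $1/\sqrt n\le4/\sqrt N$. For $p(\gamma)\ge2/3$ the ratio $G_{i,0}(\gamma)/p(\gamma)$ lies in $[0,3B/2]$. So \eqref{eq:conv} gives $|F_n(j)-F_n(j')|\le6B|j-j'|/\sqrt N$. Together with \eqref{eq:agree}, this proves \eqref{eq:tv}.
\end{proof}

\begin{lemma}\label{lem:flat}
There is $c_1>0$ such that the following holds for all large $N$. Suppose that $F$ takes values in $[0,T]$ and satisfies \eqref{eq:super} and \eqref{eq:tv} with $1/N\le\eta\le1/4$. If $j_0,j_1\in[N/4,3N/4]$ and $F(j_0)-F(j_1)\ge1$, then $|j_0-j_1|\ge c_1\sqrt{N/\eta}$.
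\end{lemma}
\begin{proof}
For every real $u$,
\[
\tfrac12\bigl(\sqrt{|1+u|}+\sqrt{|1-u|}\bigr)\le1-u^2/8+u^4 .
\]
For $|u|\le1$ this follows from the binomial series, whose coefficients of positive even order are negative. For $|u|>1$ the left side is at most $\sqrt{|u|}\le u^2$, while $1+u^4\ge2u^2$. The variable $\xi_n$ is symmetric, with $\E\xi_n^2=n/4$ and $\E\xi_n^4\le3n^2/16$. Taking $u=\xi_n/r$, we obtain
\begin{equation}\label{eq:barrier}
\sqrt r-\E\sqrt{|r+\xi_n|}\ge\frac n{64\,r^{3/2}}\qquad\text{whenever }r>0\text{ and }n\le r^2/12 .
\end{equation}

Let $r_0=\sqrt N/(24B)$, and let $n$ be the largest even integer not exceeding $r_0^2/12$. Then $n\le N/8$, and $n\ge r_0^2/24$ for large $N$. Put $D=\sqrt{Tn/(128\eta)}$. Since $\eta\ge1/N$ and $B\ge T$, we have $D\le N/8$.

Let $j_*$ minimize
\[
\Phi(j)=F(j)+T\sqrt{|j-j_0|/D}
\]
over the integers in $[0,15N/16]$, and put $r=|j_*-j_0|$. Since $\Phi(j_*)\le\Phi(j_0)\le T$, we have $r\le D$. In particular $j_*\in[N/8,7N/8]$.

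Suppose that $r>r_0$. Then $\E\,\Phi(j_*+\xi_n)\ge\Phi(j_*)$ and \eqref{eq:barrier} give
\[
\E F(j_*+\xi_n)-F(j_*)\ge\frac T{\sqrt D}\cdot\frac n{64\,r^{3/2}}\ge\frac{Tn}{64D^2}=2\eta .
\]
This contradicts \eqref{eq:super}. Hence $r\le r_0$, and \eqref{eq:tv} gives $F(j_*)\ge F(j_0)-\eta-1/4\ge F(j_0)-1/2$. Consequently,
\[
F(j_1)+T\sqrt{|j_1-j_0|/D}=\Phi(j_1)\ge\Phi(j_*)\ge F(j_0)-\tfrac12\ge F(j_1)+\tfrac12 .
\]
Thus $|j_1-j_0|\ge D/(4T^2)$. Since $n$ is at least a constant multiple of $N$, the lemma follows.
\end{proof}

\subsection{Completing the proof}

Suppose first that $\beps\ge1/N$. We may assume that $\eps$ is below a small positive constant, since otherwise \eqref{eq:lower} holds for small $c$. Then Lemmas~\ref{lem:steep}--\ref{lem:flat} all apply for large $N$. The parameters and the pair given by Lemma~\ref{lem:steep} satisfy $F(j_0)-F(j_1)\ge1$. So
\[
N(2C_1\beps)^{T-2}+2\ge c_1\sqrt{N/\eta},\qquad\eta=2(14+\Lambda)\eps\le1/4 .
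\]
For large $N$ the right side is at least $4$. Hence $N(2C_1\beps)^{T-2}\ge\frac12c_1\sqrt{N/\eta}$. Squaring gives \eqref{eq:lower}.

If $\beps<1/N$, apply the case just proved to the pair $(1/N,\max\{\eps,1/N\})$. Since $2T-4\ge2$, it gives $\max\{\eps,1/N\}\ge c$. For $N>1/c$ this means $\eps\ge c$. \qed

\section{Proof of Theorem~\ref{thm:signals}}\label{app:signals}

\paragraph{Part 1.}
Let the states and actions be $\{0,1\}$, and let each agent's next state be its action. There is no cost at time $1$. At time $2$, let $a$ and $b$ be the fractions of teams 1 and 2 in state~$1$. Team 1 pays $|a-b|$ and team 2 pays $1-|a-b|$.

Without team signals, $a$ and $b$ are determined in the limit game by $(Z_1,U_1)$. Team 1 can gain $|a-b|$ by choosing $a=b$. Team 2 can gain at least $1/2-|a-b|$ by choosing $b\in\{0,1\}$. One of these gains is at least $1/4$.

\paragraph{Part 2.}
Take the states and actions of Appendix~\ref{app:lower} with $T=4$, and keep the costs and transitions at time $1$. Replace the later stages as follows.
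\begin{itemize}
\item At time $2$, team 1 pays $\lambda Ap_2(1-p_2)$ and team 2 pays nothing. All bits are set to $0$. Each label becomes $\dagger$ with probability $1-\phi(p_2)$ and is otherwise kept.
\item At time $3$ there is no cost. Every agent of both teams sets its bit equal to its action and keeps its label.
\item At time $4$, let $a$ and $b$ be the fractions of teams 1 and 2 with bit $1$, and let $y=2\phi(x)-1/2$. Team 1 pays $\lambda[a(y-b)+2b+1/2]$ and team 2 pays $\lambda[b(y-a)+3/2]$.
\end{itemize}
The costs at time $4$ lie in $[0,3]$. As before, let $B\ge T$ bound the total costs, and leave the costs unscaled. Set $\theta_2=\theta_3=0$. The proof of Lemma~\ref{lem:test} used only the structure of time $1$ and the properties \eqref{eq:G}. These still hold, so that lemma applies.

Suppose that $\psi$ ignores the public signal and is an $\eps$-MPE of both games, where $1/N\le\eps\le1/400$. In the limit game, all prescriptions at time $1$ with $p\ge2/3$ lead to the same mean field at time $3$, determined by $x=j/N$. The infimum in \eqref{eq:M} is attained at $p=1$. Hence $F(j)$ is the expected cost of team 1 from that mean field.

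Let $a_j$ and $b_j$ be the means of $a$ and $b$ starting from that mean field, and let $y_j=2\phi(j/N)-1/2$. Because the public signal is not used, $a$ and $b$ are independent. The equilibrium conditions at time $3$ therefore give
\begin{align}
(1-a_j)(b_j-y_j)^++a_j(y_j-b_j)^+&\le\eps,\label{eq:r1}\\
(1-b_j)(a_j-y_j)^++b_j(y_j-a_j)^+&\le\eps.\label{eq:r2}
\end{align}
Moreover, $F(j)$ equals $1/2+2b_j-(b_j-y_j)^+$ plus the left side of \eqref{eq:r1}.

The function $2b-(b-y)^+$ has slope at least $1$ in $b$ and is $1$-Lipschitz in $y$. By \eqref{eq:tv}, for consecutive integers in $[N/4,3N/4]$,
\[
|b_{j+1}-b_j|\le\eta+6B/\sqrt N+\eps+6/N .
\]
Fix $\eps=\eps_0$ so small that the right side is at most $0.1$ for all large $N$.

Next we show that
\begin{equation}\label{eq:branch}
0.3\le b_j\le0.7\quad\Longrightarrow\quad|b_j-y_j|\le0.05 .
\end{equation}
If $b_j>y_j+0.05$, then \eqref{eq:r1} gives $a_j\ge0.95$. So $a_j-y_j\ge0.3$, and the left side of \eqref{eq:r2} is at least $0.09$. If $b_j<y_j-0.05$, then $a_j\le0.05$ and $y_j-a_j\ge0.3$, with the same consequence. Both cases contradict \eqref{eq:r2}, which proves \eqref{eq:branch}.

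At $j=\lceil N/4\rceil$ we have $y_j=-1/2$, so $b_j\ge1-2\eps$ by \eqref{eq:r2}. At $j=\lfloor3N/4\rfloor$ we have $y_j=3/2$, so $b_j\le2\eps$. Since $b_j$ moves in steps of at most $0.1$, it visits $[0.6,0.7]$ and later visits $[0.3,0.4]$. By \eqref{eq:branch}, $y_j\ge0.55$ at the first visit and $y_j\le0.45$ at the second. But $y_j$ is nondecreasing in $j$, a contradiction. \qed

\end{document}
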